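\documentclass[3p,12pt]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbf E}
\newcommand{\Prob}{\mathbf P}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\newcommand{\cW}{\mathcal W}

\begin{document}
\begin{frontmatter}

\title{\textbf{All-or-nothing thresholds in the sampling approximation of strictly $\varphi$-sub-Gaussian random processes}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how accurately any method, linear or not, can recover a stationary strictly $\varphi$-sub-Gaussian process of bandwidth $\Lambda<\pi$ on $[0,T]$, with a given reliability, from its exact values at $N$ consecutive integers. Suppose that the determinative constant is smaller than that of Gaussian variables, as it always is for $\varphi(x)=|x|^\alpha/\alpha$, $1<\alpha<2$. Then the spectrum is finite, and we find its largest possible size $D$. Under strict-sense stationarity, $\lfloor 3D/2\rfloor$ samples give zero error with probability one. The main result is a lower bound for every smaller $N$ above a constant independent of $D$: no method improves by more than a power of $N$ on the error $N^{-1/2}\tan^N(\Lambda/4)$ of a linear interpolation formula. Under wide-sense stationarity the error drops to zero at $D+2\lfloor D/2\rfloor$ samples instead, provided that $D$ is large, the reliability is close to one, and the determinative constant avoids a countable set. Before this drop, for large $N$ and high reliability, the linear formula is asymptotically optimal including its constant.
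\end{abstract}

\begin{keyword}
Sampling theorem \sep Minimax lower bound \sep Accuracy and reliability \sep Sub-Gaussian random process \sep Determinative constant \sep Prony's method
\MSC 60G10 \sep 94A20 \sep 41A25
\end{keyword}
\end{frontmatter}

\section{Introduction}

The Whittaker-Kotel'nikov-Shannon (WKS) theorem restores a bandlimited signal from infinitely many samples. Any actual record is finite, so one has to decide how many samples to take. For random signals this question goes back to Belyaev \cite{bel}, who bounded the mean-square error of the truncated WKS series.

Kozachenko and Olenko \cite{ko} posed the question for trajectories: the error in $L_p([0,T])$ or in the uniform norm must be at most $\varepsilon$ with probability at least $1-\delta$. They considered stationary strictly $\varphi$-sub-Gaussian processes. These are described by a function $\varphi$ and a determinative constant $C$, and the principal examples in \cite{ko} are $\varphi(x)=|x|^\alpha/\alpha$, $1<\alpha\le2$. Their bounds give accuracy of order $1/N$ from $N$ samples. We ask how far this can be improved, under the same assumptions and with the same samples, if the WKS sum may be replaced by any method.

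Linear methods are well understood. Take the sampling step to be 1 and the bandwidth to be $\Lambda<\pi$. Chen and Zhang \cite{cz} proved upper and lower mean-square bounds for linear reconstruction of processes, both exponential in $N$ but with different exponents. Huang and Zhang \cite{hz} recently showed that the optimal error on the unit ball of the Paley-Wiener space is of order $N^{-1/2}\rho^N$, where $\rho=\tan(\Lambda/4)$. The same geometric rate appears for Fourier extensions \cite{ah}.

These results do not answer our question. The lower bound in \cite{hz} concerns a convex set of signals, on which linear methods are optimal. The trajectories admitted in \cite{ko} can form a much thinner set. We show that there is an explicit $D=D(\varphi,C)$, finite for all the power functions with $\alpha<2$, such that each trajectory is a sum of at most $D$ exponentials with unknown frequencies. Nonlinear methods of Prony type recover such sums exactly from finitely many samples. One might therefore expect them to gain more and more over linear methods as $N$ approaches the number of unknown parameters.

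We prove that this does not happen. Let $\varepsilon_N$ be the best accuracy that can be guaranteed with reliability $1-\delta$ for processes of variance at most 1. For strict-sense stationary processes and any fixed $\delta\in(0,1)$,
\[
N^{-A}\rho^N\le\varepsilon_N\le\rho^N\quad\mbox{if } N_0\le N<\lfloor3D/2\rfloor,\qquad
\varepsilon_N=0\quad\mbox{if } N\ge\lfloor3D/2\rfloor .
\]
Here $A$ is an absolute constant, and $N_0$ depends on $\Lambda,T,p,\delta$ but not on $\varphi$ or $C$. Up to a power of $N$, the whole benefit of a finite spectrum comes with one last sample.

For wide-sense stationary processes $\varepsilon_N=0$ once $N\ge D+2\lfloor D/2\rfloor$. For smaller $N$, and $C$ outside a countable set, we find $\varepsilon_N$ up to a factor which tends to 1 when first $\delta\to0$ and then $N$ grows. Thus the meaning given to stationarity, which plays no role for the WKS sums, changes the required number of samples by a factor of about $4/3$.

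The new part of these statements is the lower bounds. The recovery procedure is classical. Its version with $3m$ samples for $m$ real sinusoids is in \cite{hil}, see also \cite{bp}, and related almost sure uniqueness results for continuously distributed amplitudes are in \cite{wz}. We only check that it succeeds for every strict-sense stationary law. Counting parameters suggests that fewer samples leave some ambiguity, but does not tell how large it is. We bound it from below by finding a unitary matrix in the Jacobian of the sampling map and averaging its spectrum over a common rotation of the phases. Spectral averaging is an idea from the theory of random operators due to Wegner \cite{weg}.

Section 2 constructs a linear formula and a signal on which it is extremal. Section 3 describes the spectra of strictly $\varphi$-sub-Gaussian processes. Sections 4 and 5 treat wide-sense and strict-sense stationarity. Section 6 lists what remains open.

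We fix $0<\Lambda<\pi$, $T>0$ and $1\le p\le\infty$. The norm $\|\cdot\|$ is that of $L_p([0,T])$, or of $C([0,T])$ when $p=\infty$. The sampling step $\pi/\omega$ of \cite{ko} reduces to step 1 by a change of time scale. Unless stated otherwise, the constants $K$ and $N_0$ and all $o(1)$ terms as $N\to\infty$ depend only on $\Lambda,T,p$. The value of $K$ may change from line to line.

\section{Stochastic sampling with finitely many values}

This section uses only second-order properties. Let $X(t)=\int_{[-\Lambda,\Lambda]}e^{it\lambda}d\Phi(\lambda)$ be a real centered wide-sense stationary process with spectral measure $F$ and $\E X^2(t)\le1$. We take its version with continuous trajectories, see \cite{bel}. The data are the values of $X$ on
\[
I_N:=\{k\in\mathbb Z:\ -N/2<k\le N/2\}.
\]
For $N=2n+1$ these are the samples used in \cite{ko}. Put $t_N:=0$, $\iota_N:=i$ for odd $N$, and $t_N:=1/2$, $\iota_N:=1$ for even $N$. Thus $t_N$ is the center of $I_N$.

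An \emph{exponential sum} is a real function $f(t)=\sum b_\lambda e^{i\lambda t}$ with finitely many frequencies $\lambda\in[-\Lambda,\Lambda]$. We write $|f|_1:=\sum|b_\lambda|$ and denote by $\cF_d$ the set of such sums with at most $d$ frequencies. For a continuous function $\psi$ let $|\psi|_\infty:=\max_{[-\Lambda,\Lambda]}|\psi|$. If $\psi$ is Hermitian, that is $\psi(-\lambda)=\overline{\psi(\lambda)}$, then
\[
X[\psi]:=\int e^{it_N\lambda}\psi(\lambda)\,d\Phi(\lambda),\qquad f[\psi]:=\sum b_\lambda e^{it_N\lambda}\psi(\lambda)
\]
are real, and $\E X[\psi]^2\le|\psi|_\infty^2$.

Let $\cP_k$ be the complex span of $e^{il\lambda}$, $l=-\frac{k-1}2,-\frac{k-3}2,\dots,\frac{k-1}2$. It consists of the homogeneous polynomials of degree $k-1$ in $\sin(\lambda/2)$ and $\cos(\lambda/2)$. We have $\cP_k\subset\cP_{k+2}$. If $P\in\cP_k$ vanishes at $\nu$, then $P(\lambda)/\sin((\lambda-\nu)/2)\in\cP_{k-1}$. The variables $X[P]$ with Hermitian $P\in\cP_N$ are exactly the real linear combinations of the data.

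Put $s:=\sin(\Lambda/2)$, $c:=\cos(\Lambda/2)$, $\rho:=\tan(\Lambda/4)$ and $y:=\sin(\lambda/2)/s$. With $T_k$ denoting the Chebyshev polynomials, define
\[
Q(\lambda):=\frac{1+c}2\,T_N(y)-\frac{1-c}2\,T_{N-2}(y)\in\cP_{N+1},
\]
\[
W_v(\lambda):=\frac{\iota_NQ(\lambda)}{\cos(\lambda/2)\,\bigl(1+i\tan(\lambda/2)\tanh(v/2)\bigr)},\quad v\in\R,
\]
\begin{equation}\label{EN}
E_N:=(1+c)\sqrt{\frac2{\pi cN}}\;\rho^N\,\|\sin\pi t\|.
\end{equation}

\begin{theorem}\label{th1}
For $N>2T+2$ there are a linear map $\cL_N$ from the data to $C([0,T])$, a number $J_N>0$ and a probability measure $\mu_N$ on $\R$ with the following properties.
\begin{enumerate}
\item[\rm1.] The functions $W_v$ are Hermitian, $|W_v|_\infty\le1$, and
\begin{equation}\label{rep}
X(t)-\cL_NX(t)=J_N\sin(\pi t)\int_\R e^{-(t-t_N)v}X[W_v]\,d\mu_N(v),\quad t\in[0,T].
\end{equation}
The same identity holds for exponential sums.
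\item[\rm2.] As $N\to\infty$, $J_N\|\sin\pi t\|\sim E_N$. The law of $\sqrt N\,v$ under $\mu_N$ tends to the centered normal law of variance $4c$, and $\limsup\int e^{b\sqrt N|v|}d\mu_N<\infty$ for each $b>0$.
\item[\rm3.] There is an exponential sum $f_N$ with $N+1$ frequencies which vanishes on $I_N$, has coefficients of modulus at most $2/(c^2N)$, and satisfies
\[
|f_N|_1=f_N[W_0]=1,\qquad\|f_N\|\sim E_N.
\]
\end{enumerate}
\end{theorem}

\begin{rem}
An integral representation combined with Chebyshev polynomials also underlies \cite{hz}. We use the Bernstein-Szeg\H{o} polynomial $Q$ because it gives the exact constant. For even $N$ and the single point $t=1/2$ the problem is that of approximating $\operatorname{sgn}x$ by polynomials, and our constant agrees with the one found by Eremenko and Yuditskii \cite{ey}.
\end{rem}

\begin{proof}
For $|\lambda|\le\Lambda$ write $y=\cos\theta$, $0\le\theta\le\pi$. Since $|c\cos\theta+i\sin\theta|=\cos(\lambda/2)$, there is a smooth phase $\chi$ with $\chi(0)=0$ such that
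\begin{equation}\label{chi}
\frac{1+c}2e^{iN\theta}-\frac{1-c}2e^{i(N-2)\theta}=e^{i(N-1)\theta}(c\cos\theta+i\sin\theta)=\cos(\lambda/2)\,e^{i\chi(\theta)}.
\end{equation}
Here $\chi'=N-1+c/\cos^2(\lambda/2)$ and $\chi(\pi)=N\pi$. Thus $Q=\cos(\lambda/2)\cos\chi$, which gives $|W_v|_\infty\le1$. It also shows that all $N$ zeros of $Q$ modulo $2\pi$ are simple and lie in $(-\Lambda,\Lambda)$. The function $W_v$ is Hermitian because $Q$ has the parity of $N$.

Let $u=t-t_N$, and let $P_u\in\cP_N$ interpolate $e^{iu\lambda}$ at the zeros of $Q$. It is Hermitian, and we set $\cL_NX(t):=X[P_u]$. The residues of
\[
\zeta\mapsto\frac{Q(\lambda)\,e^{iu\zeta}}{2Q(\zeta)\sin((\zeta-\lambda)/2)}
\]
in the strip $|\Re\zeta|<\pi$ add up to $e^{iu\lambda}-P_u(\lambda)$. This function decays exponentially in the strip, because $|u|<(N+1)/2$. Integration along the two sides gives
\[
e^{iu\lambda}-P_u(\lambda)=\frac{e^{i\pi u}+(-1)^Ne^{-i\pi u}}{4\pi}\int_\R\frac{Q(\lambda)\,e^{-uv}\,dv}{Q(\pi+iv)\cos((\lambda-iv)/2)}.
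\]
The numerator of the first factor is $2\iota_N\sin\pi t$. Hence (\ref{rep}) holds with
\[
J_N\,d\mu_N(v):=\frac{dv}{2\pi Q(\pi+iv)\cosh(v/2)}.
\]

We next show that this density is positive and find its asymptotics. At $\lambda=\pi+iv$ we have $y=\cosh(v/2)/s=\cosh\eta(v)$, where $e^{-\eta(0)}=\rho$ and
\[
\eta'(v)=\frac{\sinh(v/2)}{2\sqrt{\sinh^2(v/2)+c^2}}.
\]
So $\eta(v)-\eta(0)\ge\ln\cosh(v/2)$ for all $v$, and $\eta(v)-\eta(0)=v^2/(8c)+O(v^4)$ near 0. Using $Q(\pi+iv)\ge c\cosh N\eta(v)$ and $\rho^2=(1-c)/(1+c)$, we obtain
\[
\frac c2\cosh^N\Bigl(\frac x{2\sqrt N}\Bigr)\le\rho^NQ\Bigl(\pi+\frac{ix}{\sqrt N}\Bigr)\longrightarrow\frac c{1+c}\,e^{x^2/(8c)}.
\]
The left-hand side increases with $N$, since $\ln\cosh\sqrt z$ is concave in $z$. For fixed $N$ it grows like $e^{\sqrt N|x|/2}$. Part 2 follows by dominated convergence.

For part 3 let $\lambda_0>\dots>\lambda_N$ be the points where $\chi=0,\pi,\dots,N\pi$. Then $\lambda_{N-j}=-\lambda_j$. By (\ref{chi}), $\widetilde Q:=\sin\theta\cos(\lambda/2)\sin\chi$ is a polynomial in $y$ of degree and parity $N+1$. So $\widetilde Q\in\cP_{N+2}$, and its zeros modulo $2\pi$ are the $\lambda_j$. For $P\in\cP_N$ the quotient $P/\widetilde Q$ is $2\pi$-periodic and tends to 0 as $|\Im\lambda|\to\infty$. Therefore $\sum_jP(\lambda_j)/\widetilde Q'(\lambda_j)=0$. From $d\lambda/d\theta=-2s\sin\theta/\cos(\lambda/2)$ we get
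\[
\widetilde Q'(\lambda_j)=(-1)^{j+1}\,\frac{(N-1)\cos^2(\lambda_j/2)+c}{2s},\quad0<j<N,
\]
and twice this expression for $j=0,N$. Let $w_j>0$ be proportional to $1/|\widetilde Q'(\lambda_j)|$ with $\sum w_j=1$. The ratio of any two weights is at most $2/c^2$, so $w_j\le2/(c^2N)$. The function
\[
f_N(t):=\overline{\iota_N}\sum_{j=0}^N(-1)^jw_je^{i(t-t_N)\lambda_j}
\]
is real and vanishes on $I_N$. Pairing $j$ with $N-j$ gives
\[
f_N[W_v]=\sum_{j=0}^N\frac{w_j}{1+\tan^2(\lambda_j/2)\tanh^2(v/2)}\in[1-Kv^2,1].
\]
By (\ref{rep}) and part 2, $f_N(t)=(1+o(1))J_N\sin\pi t$ uniformly on $[0,T]$.
\end{proof}

\section{Spectra of strictly $\varphi$-sub-Gaussian random processes}

We first recall the setting of \cite{ko}; see also \cite{bul}. Let $\varphi$ be an Orlicz N-function. This means that $\varphi$ is even, convex and positive away from 0, and that $\varphi(x)/x$ tends to 0 at zero and to $\infty$ at infinity. As in \cite{ko}, assume that $\lim_{x\to0}\varphi(x)/x^2\in(0,\infty]$. Let $\varphi^*(x):=\sup_u(xu-\varphi(u))$. For a centered random variable $\xi$, the norm $\tau_\varphi(\xi)$ is the least $b\in[0,\infty]$ such that $\E e^{x\xi}\le e^{\varphi(bx)}$ for all real $x$.

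\begin{definition}
A process $X$ is strictly $\varphi$-sub-Gaussian with determinative constant $C$ if
\begin{equation}\label{ssub}
\tau_\varphi(\xi)\le C\,(\E\xi^2)^{1/2}
\end{equation}
for every finite real linear combination $\xi$ of its values. We denote by $\cW=\cW(\varphi,C)$ the class of processes from Section~{\rm2} with this property. The subclass $\cS=\cS(\varphi,C)$ consists of those whose law is invariant under time shifts.
\end{definition}

By Fatou's lemma, (\ref{ssub}) extends to the mean-square closure of the linear combinations.

Let $\Theta=(\Theta_1,\dots,\Theta_d)$ be uniform on the unit sphere of $\R^d$. Put
\[
\kappa_d:=\tau_\varphi(\sqrt d\,\Theta_1),\qquad D:=\sup\{d\ge1:\ \kappa_d\le C\}.
\]
Let $\kappa_\infty\le\infty$ be the norm $\tau_\varphi$ of a standard normal variable. We assume $C\ge\kappa_1$; the next proof shows that otherwise $\cW$ contains only the zero process.

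\begin{theorem}\label{th2}
\begin{enumerate}
\item[\rm1.] The sequence $\kappa_d$ is non-decreasing and tends to $\kappa_\infty$. Hence $D<\infty$ if and only if $C<\kappa_\infty$.
\item[\rm2.] If $D<\infty$, the spectral measure of each $X\in\cW$ is supported on at most $D$ points, so $X\in\cF_D$ almost surely. Conversely, every symmetric measure on $[-\Lambda,\Lambda]$ of mass at most $1$ with a finite support of size $d\le D$ is the spectral measure of a process in $\cS$.
\item[\rm3.] Let $\varphi(x)=|x|^\alpha/\alpha$, $1<\alpha<2$, and $1/\alpha+1/\gamma=1$. Then $D<\infty$ for every $C$, and as $C\to\infty$
\[
D\sim\Bigl(\frac C{k_\alpha}\Bigr)^{2\alpha/(2-\alpha)},\qquad k_\alpha^\gamma:=\max_{0<r<1}\frac{2r^\gamma}{-\gamma\ln(1-r^2)}.
\]
\end{enumerate}
\end{theorem}

\begin{rem}
It is a familiar principle that an infinite-dimensional space of random variables cannot have tails uniformly lighter than Gaussian ones; for lacunary series see Rudin \cite{rud}. The uniform law on a sphere is a known strictly sub-Gaussian law, see, e.g., \cite{bg}. What we need is the exact dimension.
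\end{rem}

\begin{proof}
The moments of $\Theta_1$ give
\[
M_d(x):=\E e^{x\sqrt d\,\Theta_1}=\sum_{k\ge0}\frac{(x^2/2)^k}{k!}\prod_{j=0}^{k-1}\frac d{d+2j}.
\]
This increases with $d$ from $\cosh x$ to $e^{x^2/2}$, which proves part 1.

Suppose that the support of $F$ has at least $d$ points. Then $\dim L_2(F)\ge d$, so there are orthonormal real linear combinations $\xi_1,\dots,\xi_d$ of the values of $X$. For every unit vector $u$ we have $\E e^{x\langle\xi,u\rangle}\le e^{\varphi(Cx)}$. Average this over $u$, and apply Jensen's inequality to the convex function $r\mapsto M_d(x\sqrt r)$. Since $\E|\xi|^2=d$, we get
\[
e^{\varphi(Cx)}\ge\E M_d\bigl(x|\xi|/\sqrt d\bigr)\ge M_d(x).
\]
Thus $\kappa_d\le C$ and $d\le D$.

Conversely, let $F$ have $d\le D$ atoms. Let $e_F(t)\in\R^d$ have the coordinates $\sqrt{2F\{\lambda\}}\cos\lambda t$ and $\sqrt{2F\{\lambda\}}\sin\lambda t$ for each atom $\lambda>0$, and the coordinate $\sqrt{F\{0\}}$ if 0 is an atom. For any centered random vector $\xi$ with identity covariance,
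\begin{equation}\label{model}
X(t)=\langle\xi,e_F(t)\rangle
\end{equation}
is wide-sense stationary with spectral measure $F$. Take $\xi=\sqrt d\,\Theta$. Time shifts act on $e_F$ by rotations, so the law of $X$ is shift invariant. Each linear combination of values of $X$ is distributed as a multiple of $\Theta_1$, so (\ref{ssub}) holds with the constant $\kappa_d\le C$.

In part 3 we have
\[
\kappa_d^\alpha=\alpha\,d^{1-\alpha/2}\sup_{x>0}x^{-\alpha}g_d(x),\qquad g_d(x):=d^{-1}\ln\E e^{dx\Theta_1}.
\]
The density of $\Theta_1$ is proportional to $(1-r^2)^{(d-3)/2}$. By Laplace's method the convex functions $g_d$ converge, locally uniformly, to the Legendre transform $g$ of $I(r)=-\frac12\ln(1-r^2)$. Also $0\le g_d(x)\le\min(x,x^2/2)$, so the suprema converge. Hence $\kappa_d\sim k\,d^{1/\alpha-1/2}$, where $k$ is the least number with $g(x)\le\varphi(kx)$ for all $x$. By duality this condition means $I(r)\ge(r/k)^\gamma/\gamma$ for $0<r<1$. Therefore $k=k_\alpha$.
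\end{proof}

\section{Approximation of wide-sense stationary processes}

This section compares the formula $\cL_N$ with all other methods on the class $\cW$. A \emph{method} is a Borel map $\cA$ from $\R^N$ to $L_p([0,T])$, or to $C([0,T])$ if $p=\infty$. We write $\cA X$ for its value on the data of $X$. It may depend on the class and on $\varepsilon,\delta$, but not on the individual process.

\begin{definition}
A method has accuracy $\varepsilon$ and reliability $1-\delta$ on a class $\mathcal K$ if $\Prob\{\|X-\cA X\|>\varepsilon\}\le\delta$ for all $X\in\mathcal K$. The infimum of such $\varepsilon$ over all methods is denoted by $\varepsilon_N(\delta,\mathcal K)$.
\end{definition}

Put $q(\delta):=C\,\varphi^{*(-1)}(\ln(2/\delta))$, where $\varphi^{*(-1)}$ is the inverse of $\varphi^*$ on $[0,\infty)$.

\begin{theorem}\label{th3}
\begin{enumerate}
\item[\rm1.] For $N\ge N_0$ and $0<\delta<1$ the linear method $\cL_N$ gives
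\[
\varepsilon_N(\delta,\cW)\le(1+o(1))\,E_N\min\{q(\delta),\delta^{-1/2}\}.
\]
\item[\rm2.] If $D<\infty$ and $N\ge D+2\lfloor D/2\rfloor$, there is a method which recovers every $X\in\cW$ exactly with probability $1$.
\item[\rm3.] Let $0<\beta<1$, $\kappa_d\le\beta C$ and $N_0\le N<d+2\lfloor d/2\rfloor$. Then for $0<\delta<(1-\beta)/2$
\[
\varepsilon_N(\delta,\cW)\ge(1-o(1))\,E_N\,\tilde q(\delta).
\]
Here $\tilde q\ge1$ depends only on $\varphi,C,\beta$, and $\tilde q(\delta)\sim q(\delta)$ as $\delta\to0$.
\end{enumerate}
\end{theorem}

If $D<\infty$ and $C\ne\kappa_D$, one can take $d=D$ and $\beta=\kappa_D/C$. Parts 2 and 3 then cover complementary ranges of $N\ge N_0$.

The proof uses a lemma which makes a prescribed signal a trajectory of a process in $\cW$. Let $\Psi(x):=e^{\varphi(Cx)}-1$. This function is convex and vanishes at 0. Since $C\ge\kappa_1$, it satisfies $\Psi(x)\ge\cosh x-1\ge x^2/2$.

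\begin{lemma}\label{plant}
Let $0<\beta<1$, $\kappa_d\le\beta C$, $g\in\cF_d$ and $0<|g|_1\le1$. Suppose that $R>0$ and $0<\varpi\le1-\beta$ satisfy
\begin{equation}\label{cond}
\varpi R^2\le1,\qquad\varpi(\cosh Rx-1)\le(1-\beta)\Psi(x)\quad\mbox{for all }x\ge0.
\end{equation}
Then some $X\in\cW$ equals each of $Rg$ and $-Rg$ with probability at least $\varpi/2$.
\end{lemma}

\begin{proof}
Let $F$ put the mass $|b_\lambda|$ at each frequency of $g$. Then $g(t)=\langle a,e_F(t)\rangle$ with $|a|^2=|g|_1\le1$. The matrix $\Sigma:=(I-\varpi R^2aa^\top)/(1-\varpi)$ is non-negative definite. Let $\xi$ equal $\pm Ra$ with probability $\varpi/2$ each, and $\Sigma^{1/2}\sqrt{d'}\,\Theta$ otherwise, where $d'\le d$ is the dimension of $e_F$. Then $\xi$ is centered and has identity covariance. For a unit vector $u$,
\[
\E e^{x\langle\xi,u\rangle}-1\le\varpi(\cosh Rx-1)+(1-\varpi)\Psi\Bigl(\frac{\beta x}{\sqrt{1-\varpi}}\Bigr)\le(1-\beta)\Psi(x)+\beta\Psi(x).
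\]
The last step uses the convexity of $\Psi$ and $\beta\le\sqrt{1-\varpi}$. Hence the process (\ref{model}) belongs to $\cW$.
\end{proof}

\begin{proof}[Proof of Theorem~{\rm\ref{th3}}]
By Theorem~\ref{th1},
\[
\|X-\cL_NX\|\le(1+o(1))E_N\,Z,\qquad Z:=\int|X[W_v]|\,d\tilde\mu_N(v),
\]
where the probability measure $\tilde\mu_N$ is proportional to $e^{(T+1)|v|}d\mu_N$. Jensen's inequality and (\ref{ssub}) give $\E Z^2\le1$ and $\E e^{xZ}\le2e^{\varphi(Cx)}$ for $x>0$. So $\Prob\{Z>z\}\le\min\{z^{-2},2e^{-\varphi^*(z/C)}\}$, which is part 1.

The set $\cF_D$ is $\sigma$-compact in $C(\R)$ and sampling is continuous. Therefore there is a Borel rule which selects an element of $\cF_D$ with the given data whenever one exists. The difference of two elements of $\cF_D$ has at most $D+2\lfloor D/2\rfloor$ frequencies, because nonzero frequencies come in pairs. By the Vandermonde determinant, it is zero if it vanishes at that many consecutive integers. This proves part 2.

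For part 3 put $m=\lfloor d/2\rfloor$. The function $f_N$ has $\lceil N/2\rceil\le2m$ pairs of nonzero frequencies. Order the pairs by decreasing modulus of the coefficients and assign them alternately to two groups. If $N$ is even, add the constant term to the second group. If $N$ and $d$ are both even, then $N\le4m-2$, so that group has at most $m-1$ pairs. In every case each group has at most $d$ frequencies, and the moduli of its coefficients add up to at most $1/2+K/N$. Divide both groups by this bound and change the sign of one. We obtain $g_1,g_2\in\cF_d$ with equal data and
\[
0<|g_1|_1,|g_2|_1\le1,\qquad\|g_1-g_2\|=\frac{\|f_N\|}{1/2+K/N}\sim2E_N.
\]

Let $X_1,X_2$ be the processes given by Lemma~\ref{plant}, and let $\varepsilon<R\|g_1-g_2\|/2$. For each choice of sign, any method errs by more than $\varepsilon$ on at least one of $\pm Rg_1$, $\pm Rg_2$. So its failure probabilities on $X_1$ and $X_2$ add up to at least $\varpi$. Hence
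\[
\varepsilon_N(\delta,\cW)\ge(1-o(1))E_NR\quad\mbox{if }\delta<\varpi/2.
\]
The choice $R=1$, $\varpi=1-\beta$ always satisfies (\ref{cond}).

It remains to find $R\sim q(\delta)$ for small $\delta$. Define $x_1>0$ by $\varphi(Cx_1)=1$ and put
\[
K_1:=\max(1,e/x_1^2),\qquad\varpi:=3\delta,\qquad\ell:=\ln\frac{1-\beta}{3K_1\delta},\qquad R:=C\varphi^{*(-1)}(\ell).
\]
Young's inequality gives $Rx\le\ell+\varphi(Cx)$. For $x\ge x_1$ it follows that $\cosh Rx-1\le\frac12e^{\ell+\varphi(Cx)}\le e^\ell\Psi(x)$. For $0\le x\le x_1$,
\[
\cosh Rx-1\le\frac{x^2}{x_1^2}(\cosh Rx_1-1)\le\frac{e^{\ell+1}x^2}{2x_1^2}\le K_1e^\ell\Psi(x).
\]
Since $\varpi K_1e^\ell=1-\beta$ and $R=O(\ell)$, the lemma applies for small $\delta$. Finally, the concavity of $\varphi^{*(-1)}$ gives $1\ge R/q(\delta)\ge\ell/\ln(2/\delta)\to1$.
\end{proof}

\begin{rem}
The band in \cite{ko} is half-open, while $f_N$ has the frequencies $\pm\Lambda$. This makes no difference. For fixed $N$ one can use the construction for $\Lambda'<\Lambda$ and let $\Lambda'\uparrow\Lambda$, since $\|f_N\|$ depends continuously on the bandwidth.
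\end{rem}

\begin{cor}
Let $C>\kappa_\infty$, or let $\varphi(x)=x^2/2$ and $C=1$. If $N\to\infty$ and $\delta\to0$ at arbitrary rates, then $\varepsilon_N(\delta,\cW)\sim E_N\,q(\delta)$.
\end{cor}

\begin{proof}
In the first case apply Theorem~\ref{th3} with $\beta=\kappa_\infty/C$. In the second case only the lower bound is needed. Write $f_N(t)=\langle a,e_F(t)\rangle$ with $|a|=1$ as in Lemma~\ref{plant}, and take a standard normal $\xi$ in (\ref{model}). Then $X=\zeta f_N+X'$, where $\zeta=\langle\xi,a\rangle$ is independent of $X'$ and the data depend only on $X'$. Given $X'$, the values of $\zeta$ for which a method has error at most $\varepsilon$ lie in an interval of length $2\varepsilon/\|f_N\|$. So $\delta\ge\Prob\{|\zeta|>\varepsilon/\|f_N\|\}$, and the normal quantile is asymptotic to $q(\delta)=\sqrt{2\ln(2/\delta)}$.
\end{proof}

\section{Approximation of strict-sense stationary processes}

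The processes of Lemma~\ref{plant} give positive probability to signals whose phases are aligned with the sampling window. A shift-invariant law cannot do this, and exact recovery does become possible earlier. The lower bound must now be proved for signals with typical phases. The next theorem is our main result.

\begin{theorem}\label{th4}
\begin{enumerate}
\item[\rm1.] If $D<\infty$ and $N\ge\lfloor3D/2\rfloor$, there is a method which recovers every $X\in\cS$ exactly with probability $1$.
\item[\rm2.] There are an absolute constant $A$ and $N_0=N_0(\Lambda,T,p)$ with the following property. If $D\le\infty$ and $N_0\le N<\lfloor3D/2\rfloor$, then for every method $\cA$ there is $X\in\cS$, with spectrum in $(-\Lambda,\Lambda)$, such that
\[
\Prob\bigl\{\|X-\cA X\|\le N^{-A}\rho^N\bigr\}<1/N.
\]
In particular, $\varepsilon_N(\delta,\cS)\ge N^{-A}\rho^N$ for all $\delta\le1-1/N$.
\end{enumerate}
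\end{theorem}

We prepare the proof of part 2 with some notation and three lemmata. The first shows that the data together with $X[W_0]$ are well-conditioned local coordinates on $\cF_d$. The second implies that the last coordinate cannot be estimated from the others. The third shows that a good approximation on $[0,T]$ would estimate it.

Call a quantity \emph{moderate} if its modulus is at most $N^{A'}$ for all $N\ge N_0$, with an absolute constant $A'$. Assume for now that
\begin{equation}\label{Nd}
N+1=d+m,\qquad m=\lfloor d/2\rfloor.
\end{equation}
Identify $\xi\in\R^d$ with complex numbers $\xi_1,\dots,\xi_m$ and, for odd $d$, a real number $\xi_0$. For even $d$ put $\xi_0=0$. For $z=(\xi,\lambda_1,\dots,\lambda_m)\in\R^{N+1}$ with $|\lambda_j|\le\Lambda$ let
\[
F_z(t):=\xi_0+\Re\sum_{j=1}^m\xi_je^{i\lambda_j(t-t_N)},\qquad\mbox{so that}\quad F_z[\psi]=\xi_0\psi(0)+\Re\sum_{j=1}^m\xi_j\psi(\lambda_j).
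\]

The Hermitian elements of $\cP_N$ form a real $N$-dimensional space with the norm $|\cdot|_\infty$. Choose an Auerbach basis $\psi_1,\dots,\psi_N$ of it, that is, a basis whose elements and coordinate functionals have norm 1. Put $\psi_{N+1}:=W_0$ and
\[
G(z):=\bigl(F_z[\psi_1],\dots,F_z[\psi_{N+1}]\bigr).
\]
The data of $F_z$ are linear functions of $G_1,\dots,G_N$. If $\psi=\sum a_i\psi_i$ with real $a_i$, then $a_{N+1}=f_N[\psi]$ by Theorem~\ref{th1}. So $|a_{N+1}|\le|\psi|_\infty$, and
\begin{equation}\label{coef}
\max_i|a_i|\le2|\psi|_\infty.
\end{equation}

The even and odd parts of $P\in\cP_k$ are, in some order, $P_1(y)$ and $\cos(\lambda/2)P_2(y)$ with polynomials $P_1,P_2$ of degree less than $k$. Markov's inequality therefore gives
\begin{equation}\label{markov}
|P'|_\infty\le Kk^2|P|_\infty.
\end{equation}
Each $\cos(\lambda/2)\psi_i$ belongs to $\cP_{N+1}$. Hence the first and second derivatives of $G$ are moderate for $|\xi|\le1$.

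Let $V(\lambda):=T_d(y)\in\cP_{d+1}$. Its zeros modulo $2\pi$ are $\pm\nu_1,\dots,\pm\nu_m\in(-\Lambda,\Lambda)$ and, for odd $d$, the point 0. We label them with \emph{alternating signs}:
\[
|\nu_1|<\dots<|\nu_m|,\qquad\operatorname{sgn}\nu_j=(-1)^j.
\]
The distances between the zeros, and from them to $\pm\Lambda$, are at least $1/(Kd^2)$. At each zero $cd/2\le|V'|\le d^2/(2s)$.

\begin{lemma}\label{jac}
Let $z^0=(\xi,\nu_1,\dots,\nu_m)$, where $\xi$ is uniform on the sphere of radius $1/2$ in $\R^d$. For $N\ge N_0$, with probability at least $1-1/(2N)$, the Jacobian matrix $G'(z^0)$ has an inverse of moderate norm.
\end{lemma}

\begin{proof}
\emph{Step 1: a unitary matrix.} For $r\in\cP_m$ put $\mathbf r^\pm:=(r(\pm\nu_j))_{j=1}^m$. The map $r\mapsto\mathbf r^+$ is a bijection onto $\mathbb C^m$, so $U\mathbf r^+:=\mathbf r^-$ defines a matrix $U$. The function $|r(\lambda)|^2-|r(-\lambda)|^2$ is an odd trigonometric polynomial of degree at most $m-1$. It is therefore $\sin\lambda$ times a polynomial in $\cos\lambda$ of degree at most $m-2$. The divided difference of the latter at the $m$ points $\cos\nu_j$ vanishes. With $B(\lambda):=\prod_l(\cos\lambda-\cos\nu_l)$ this reads
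\[
\sum_{j=1}^m\frac{|r(\nu_j)|^2}{B'(\nu_j)}=\sum_{j=1}^m\frac{|r(-\nu_j)|^2}{B'(\nu_j)},\qquad B'(\nu_j)=-\sin\nu_j\prod_{l\ne j}(\cos\nu_j-\cos\nu_l).
\]
Because the signs of the $\nu_j$ alternate, all $B'(\nu_j)$ are positive. Thus $U$ is unitary for the inner product with weights $1/B'(\nu_j)$. The function $B$ is a constant multiple of $V/y^{d-2m}$, and $1/d\le|y|\le1$ at each $\nu_j$. So the ratios of the weights are moderate.

\emph{Step 2: spectral averaging.} The random matrix
\[
U_\xi:=(-1)^{d+1}\operatorname{diag}(\overline{\xi_j}/\xi_j)\,U
\]
is unitary for the same inner product. Multiplying $\xi_1,\dots,\xi_m$ by a common unimodular number preserves the law of $\xi$. Hence the law of $U_\xi$ is invariant under multiplication by unimodular numbers. The expected number of its eigenvalues in an arc is then $m$ times the normalized length of the arc. So it has an eigenvalue within $N^{-3}$ of 1 with probability at most $N^{-2}$.

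Also, $4|\xi_j|^2$ has the beta distribution with parameters $1$ and $d/2-1$. This gives $\Prob\{\min_{j\ge1}|\xi_j|<N^{-2}\}\le2mdN^{-4}\le2N^{-2}$. Outside an event of probability at most $3N^{-2}$, the numbers $1/\xi_j$, $j\ge1$, and the Euclidean operator norm of $(I-U_\xi)^{-1}$ are therefore moderate. Fix such a $\xi$.

\emph{Step 3: the inverse bound.} It suffices to show that every $a\in\R^{N+1}$ with $|G'(z^0)^\top a|\le1$ has moderate length. Put $\psi=\sum a_i\psi_i$ and $P=\cos(\lambda/2)\psi\in\cP_{N+1}$. The vector $G'(z^0)^\top a$ is the gradient of $z\mapsto F_z[\psi]$ at $z^0$. Hence $|\psi|\le1$ at the zeros of $V$ and $|\Re(\xi_j\psi'(\nu_j))|\le1$. It follows that
\begin{equation}\label{grad}
|P|\le1\ \mbox{ at the zeros of }V,\qquad|\Re(\xi_jP'(\nu_j))|\le2.
\end{equation}

The Lagrange basis of $\cP_d$ for the zeros $\nu$ of $V$ is
\[
l_\nu(\lambda)=\frac{V(\lambda)}{2V'(\nu)\sin((\lambda-\nu)/2)},
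\]
and $|l_\nu|_\infty$ is moderate by (\ref{markov}). Let $\sigma\in\{0,1\}$ have the parity of $m$, and put
\[
P_0(\lambda):=\sum_\nu P(\nu)\,l_\nu(\lambda)\Bigl(\frac{\cos(\lambda/2)}{\cos(\nu/2)}\Bigr)^\sigma\in\cP_{d+\sigma}\subset\cP_{N+1}.
\]
This function is Hermitian, and $|P_0|_\infty$ and $|P_0'|_\infty$ are moderate. By (\ref{Nd}), $P-P_0=Vr$ with $r\in\cP_m$, and $r(-\lambda)=(-1)^d\overline{r(\lambda)}$.

Now $P'(\nu_j)-P_0'(\nu_j)=V'(\nu_j)r(\nu_j)$ and $V'(\nu_j)$ is real. By (\ref{grad}) the numbers
\[
\frac{2\Re(\xi_jr(\nu_j))}{\xi_j}=r(\nu_j)+(-1)^d\,\frac{\overline{\xi_j}}{\xi_j}\,r(-\nu_j)
\]
are moderate. They are the coordinates of $(I-U_\xi)\mathbf r^+$. By Step 2, all the values $r(\pm\nu_j)$ are moderate.

The function $\tilde r:=y^{d-2m}\cos^\sigma(\lambda/2)\,r$ lies in $\cP_{d-m+\sigma}\subset\cP_d$. It is moderate at all zeros of $V$, since for odd $d$ it vanishes at 0. By Lagrange interpolation $|\tilde r|_\infty$ is moderate. As $|V/y^{d-2m}|_\infty\le d$, so are $|Vr|_\infty$, $|P|_\infty$ and $|\psi|_\infty$. Inequality (\ref{coef}) completes the proof.
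\end{proof}

\begin{lemma}\label{loc}
Let $\mathcal B\subset\R^n$, $n\ge2$, be a ball with center $z^0$ and radius $h$, and let $G:\mathcal B\to\R^n$ be continuously differentiable. Suppose that $M=G'(z^0)$ satisfies $\|M^{-1}\|_{\rm op}\le L$ and $\|M^{-1}G'(z)-I\|_{\rm op}\le1/(2n)$ on $\mathcal B$. Then for every Borel function $g$ and every $\eta>0$ the set
\[
\mathcal E:=\{z\in\mathcal B:\ |G_n(z)-g(G_1(z),\dots,G_{n-1}(z))|\le\eta\}
\]
has volume at most $(4nL\eta/h)\operatorname{vol}\mathcal B$.
\end{lemma}

\begin{proof}
The map $H:=M^{-1}(G-G(z^0))$ is injective on $\mathcal B$, and $|\det H'|\ge(1-\frac1{2n})^n\ge\frac12$. Its image lies in a ball of radius $h(1+\frac1{2n})$. Let $e_n$ be the last coordinate vector. Each line parallel to $M^{-1}e_n$ meets $H(\mathcal E)$ in a set of length at most $2L\eta$, because $G_1,\dots,G_{n-1}$ are constant on its preimage. If $v_n$ is the volume of the unit ball of $\R^n$, then
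\[
\operatorname{vol}\mathcal E\le2\operatorname{vol}H(\mathcal E)\le4L\eta\sqrt e\,v_{n-1}h^{n-1}.
\]
The unit ball contains a double cone over its equator, so $v_{n-1}\le nv_n/2$.
\end{proof}

The last lemma uses the device of higher-order kernels from nonparametric statistics, see \cite{tsy}.

\begin{lemma}\label{dec}
Fix an integer $k\ge1$ and let $K,N_0$ depend on $k$ as well. For $N\ge N_0$ there is a linear functional $\Gamma_N$ with $|\Gamma_N(g)|\le KN^{k/2}J_N^{-1}\|g\|$ such that every exponential sum $f$ satisfies
\[
\bigl|\Gamma_N(f-\cL_Nf)-f[W_0]\bigr|\le KN^{-k/2}|f|_1.
\]
\end{lemma}

\begin{proof}
Let $b:=\min(T,1/2)/(k+1)$. For $0\le j<k$ put
\[
\Gamma^{(j)}(g):=\frac1{bJ_N}\int_{(j+1)b}^{(j+2)b}\frac{g(t)}{\sin\pi t}\,dt,\qquad d\mu_N'(v):=\Bigl(\frac1b\int_b^{2b}e^{-(t-t_N)v}dt\Bigr)d\mu_N(v).
\]
By (\ref{rep}), $\Gamma^{(j)}(f-\cL_Nf)=\int e^{-jbv}f[W_v]\,d\mu_N'$.

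Let $w:=1-e^{-bv}$ and $x:=\sqrt N\,w$. By part 2 of Theorem~\ref{th1}, each moment of $x$ under $\mu_N'$ converges to that of a non-degenerate normal law. The limiting $k\times k$ moment matrix is invertible. So for large $N$ there are polynomials $R_N$ of degree less than $k$, with bounded coefficients, such that
\[
\int R_N(x)\,d\mu_N'=1,\qquad\int R_N(x)\,x^j\,d\mu_N'=0,\quad0<j<k.
\]
Expand $R_N(x)=\sum_{j<k}c_je^{-jbv}$, where $|c_j|\le KN^{k/2}$. Then $\Gamma_N:=\sum c_j\Gamma^{(j)}$ has the stated norm, and
\[
\Gamma_N(f-\cL_Nf)=\int R_N(x)f[W_v]\,d\mu_N'.
\]

As a function of $w$, the factor $(1+i\tan(\lambda/2)\tanh(v/2))^{-1}$ is bounded by 1 and is smooth for $|w|\le1/2$, uniformly in $|\lambda|\le\Lambda$. By Taylor's formula, for all real $v$ the value $f[W_v]$ differs by at most $K|f|_1|w|^k$ from a polynomial in $w$ of degree less than $k$ with constant term $f[W_0]$. This polynomial contributes $f[W_0]$ to the integral. The remainder contributes at most $K|f|_1N^{-k/2}\int|R_N(x)||x|^k\,d\mu_N'$, and the last integral is bounded.
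\end{proof}

\begin{proof}[Proof of Theorem~{\rm\ref{th4}}]
For part 1 we use the selection rule from the proof of Theorem~\ref{th3}. We must show that, almost surely, no other element of $\cF_D$ has the same data as $X$.

Let $m=\lfloor D/2\rfloor$ and $\mathsf Mf(t):=(f(t+1)+f(t-1))/2$. Put $\nabla f:=f$ for even $D$ and $\nabla f(t):=f(t+1)-f(t)$ for odd $D$. For $f\in\cF_D$ write $\nabla f=h_1+\dots+h_k$, $k\le m$, where the $h_l$ are nonzero real harmonics with frequencies $0\le\lambda_1<\dots<\lambda_k$. Define
\[
\Delta_f(t):=\det\,[h_l(t+j)]_{j,l=1}^k,
\]
with $\Delta_f=1$ if $k=0$. The coefficient of $e^{i(\lambda_1+\dots+\lambda_k)t}$ in $\Delta_f$ is a nonzero multiple of the Vandermonde determinant of the numbers $e^{i\lambda_l}$. So the zeros of $\Delta_f$ are isolated. For $X\in\cS$ the probability $\Prob\{\Delta_X(t)=0\}$ does not depend on $t$, and by Fubini's theorem it is zero. Almost surely, then, $\Delta_X$ has no integer zeros.

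Let $f$ be such a trajectory, and let $g\in\cF_D$ have the same data. There is a monic polynomial $P$ of degree $m$ with $P(\mathsf M)\nabla g=0$. This operator involves $D+1$ consecutive values. Hence
\[
P(\mathsf M)\nabla f=\sum_lP(\cos\lambda_l)h_l
\]
vanishes at $N-D\ge m$ consecutive integers. Since $\Delta_f\ne0$ on $\mathbb Z$, all $P(\cos\lambda_l)$ are zero. Thus $f-g$ satisfies a linear recurrence of order $D$ with nonzero extreme coefficients, and it vanishes at $D$ consecutive integers. It vanishes on $\mathbb Z$, and therefore identically.

For part 2 let $d$ be the least integer with $d+\lfloor d/2\rfloor>N$. Then $d\le D$, and $d+\lfloor d/2\rfloor-1$ equals $N$ or $N+1$. A method may ignore a sample. So, at the cost of increasing $A$ by 1, we may assume (\ref{Nd}).

Let $z^0$ be as in Lemma~\ref{jac}, and let $L=N^{A_1}$ be the bound on the inverse given there. Choose $h=N^{-A_2}$, with an absolute constant $A_2$, so small that the following hold in the ball of radius $h$ about $z^0$.
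\begin{itemize}
\item We have $0<|\xi|\le1$, and the numbers $\pm\lambda_j$ are distinct and lie in $(-\Lambda,\Lambda)$.
\item On the event of Lemma~\ref{jac}, the hypotheses of Lemma~\ref{loc} hold with $n=N+1$.
\end{itemize}
The second requirement can be met because the second derivatives of $G$ are moderate. Then choose $\eta=N^{-A_3}$, with an absolute positive integer $A_3$, so that $4(N+1)L\eta/h<1/(2N)$.

Given $z^0$, let $z$ be uniform in this ball. By the two lemmata, for every Borel function $g$,
\begin{equation}\label{anti}
\Prob\bigl\{|G_{N+1}(z)-g(G_1(z),\dots,G_N(z))|\le\eta\bigr\}<1/N.
\end{equation}
Take $k=A=2A_3+2$ in Lemma~\ref{dec} and put $g:=\Gamma_N(\cA F_z-\cL_NF_z)$. This is a Borel function of $G_1,\dots,G_N$. We have $|F_z|_1\le\sqrt N$ and $J_N\ge\rho^N/(K\sqrt N)$. So $\|F_z-\cA F_z\|\le N^{-A}\rho^N$ implies
\[
|G_{N+1}(z)-g|\le KN^{(k+1)/2-A}+KN^{(1-k)/2}=2KN^{-A_3-1/2}\le\eta.
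\]
By (\ref{anti}),
\begin{equation}\label{avg}
\Prob\bigl\{\|F_z-\cA F_z\|\le N^{-A}\rho^N\bigr\}<1/N.
\end{equation}

Finally, the law of $z$ is invariant under orthogonal transformations of its component $\xi$. Conditionally on $|\xi|$ and $\lambda_1,\dots,\lambda_m$, the vector $\xi$ is therefore uniform on a sphere. The conditional law of $F_z$ is then that of the process $\sqrt d\,\langle\Theta,e_F(t)\rangle$ from Theorem~\ref{th2}. Here $F\{\pm\lambda_j\}=|\xi|^2/(2d)$, and $F\{0\}=|\xi|^2/d$ for odd $d$. This measure has $d\le D$ atoms and mass at most 1, so the process belongs to $\cS$. The probability in (\ref{avg}) is an average over these processes. Hence one of them satisfies the required inequality.
\end{proof}

We can now answer the question of \cite{ko} about the number of samples. Let $N(\varepsilon,\delta,\mathcal K)$ be the least $N$ for which some method has accuracy $\varepsilon$ and reliability $1-\delta$ on $\mathcal K$.

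\begin{cor}\label{number}
For each $\delta\in(0,1)$ there is $D_0=D_0(\Lambda,T,p,\delta)$ such that, as $\varepsilon\to0$,
\[
N(\varepsilon,\delta,\cS)=\min\left\{\Bigl\lfloor\frac{3D}2\Bigr\rfloor,\ \frac{\ln(1/\varepsilon)}{\ln\cot(\Lambda/4)}+O\Bigl(\ln\ln\frac1\varepsilon\Bigr)\right\},
\]
uniformly over all $\varphi$ and $C$ with $D_0\le D\le\infty$.
\end{cor}

\begin{proof}
Let $N_-$ be the largest $N$ with $N^{-A}\rho^N\ge\varepsilon$, and let $N_+$ be the least $N$ with $2E_N\delta^{-1/2}\le\varepsilon$. Both equal $\ln(1/\varepsilon)/\ln(1/\rho)+O(\ln\ln(1/\varepsilon))$. Take $D_0\ge\max\{N_0,1/(1-\delta)\}+1$. For small $\varepsilon$, Theorem~\ref{th4} and part 1 of Theorem~\ref{th3} give
\[
\min\{\lfloor3D/2\rfloor,N_-+1\}\le N(\varepsilon,\delta,\cS)\le\min\{\lfloor3D/2\rfloor,N_+\}.\qedhere
\]
\end{proof}

\begin{example}
Let $\varphi(x)=\frac34|x|^{4/3}$ and $\delta=0.01$. Theorem~\ref{th2} gives $D/C^4\to4.91\ldots$ as $C\to\infty$. Fix a large $C$ and let $\varepsilon\to0$. The number of terms prescribed in \cite{ko} grows like $1/\varepsilon$. By Corollary~\ref{number}, $N(\varepsilon,\delta,\cS)$ stops growing at $\lfloor3D/2\rfloor\approx7.37\,C^4$. By Theorem~\ref{th3} with $\beta=0.979$, $N(\varepsilon,\delta,\cW)$ stops between $9\,C^4$ and $9.83\,C^4$.
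\end{example}

\section{Conclusions}

Under the assumptions of \cite{ko}, a linear formula improves the accuracy $1/N$ of the WKS sums to $N^{-1/2}\tan^N(\Lambda/4)$. When the determinative constant is below the Gaussian value, a nonlinear method reduces the error to zero after finitely many samples. Under strict-sense stationarity and for large $N$ there is no intermediate regime: until that point, every method stays within a power of $N$ of the linear formula. Under wide-sense stationarity, with high reliability and $C\ne\kappa_D$, the drop comes later, and before it even the asymptotic constant cannot be improved.

We have not settled the following questions.
\begin{itemize}
\item What is the exact power of $N$ in Theorem~\ref{th4}, in particular just below the threshold?
\item Where does the wide-sense error vanish when $C=\kappa_D$, or when $\delta$ is fixed and $D$ is large? Theorem~\ref{th3} gives only bounds in these cases.
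\item What remains of the thresholds for noisy samples? Our recovery statements use exact data and make no claim of numerical stability.
\end{itemize}

\end{document}
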